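\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Tc}{\mathcal{T}}

\title{Generalized Residual Ratio Thresholding: Counterexamples and a Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized residual ratio thresholding (GRRT), due to Kallummil and Kalyani, selects a support without knowing the sparsity or the noise variance. Its main theorem asserts that, with probability $1-\alpha$, every residual ratio computed after the true support has been covered exceeds an explicit Beta quantile. This article shows that the theorem is false as stated, so no proof of it at full strength exists. It fails with probability arbitrarily close to one for orthogonal matching pursuit (OMP) with five measurements. The recovery guarantee derived from it also fails, even under its restricted isometry hypothesis. We then correct one count in the threshold and prove the resulting theorem by a single union bound, for every algorithm, design and noise level. The order of the new count cannot be lowered in general, even for OMP. A small change to the selection rule restores the recovery guarantee, with no additional signal to noise ratio under an explicit condition on the dimensions.
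\end{abstract}

{\bf Index Terms:} Compressive sensing, orthogonal matching pursuit, residual ratios, post-selection inference.

\section{Introduction}
Greedy sparse recovery algorithms return a nested sequence of supports. The user must choose one of them, often knowing neither the sparsity nor the noise variance. The GRRT technique of Kallummil and Kalyani \cite{grrt} makes this choice by comparing ratios of consecutive residual norms with Beta quantiles. All its recovery guarantees rest on one lower bound for these ratios, Theorem 1 of \cite{grrt}.\footnote{Statements and numbering refer to the arXiv text of \cite{grrt}. We have not examined the 2022 journal version.}

Our aim is a simpler proof of that theorem. This aim cannot be met at full strength, because the theorem is false. We prove this first, and then give a short proof of a corrected theorem of the same generality.

\subsection{Notations used}
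We write $[k]=\{1,\dotsc,k\}$ and ${\bf e}_i$ for the standard basis vectors. The Euclidean and Frobenius norms are both written $\|\cdot\|$. The columns of ${\bf X}$ indexed by $\Ac$ form ${\bf X}_{\Ac}$, and ${\bf P}(\Ac)$ is the orthogonal projector onto their span. The Beta law $\mathbb{B}(a,b)$ has distribution function $F_{a,b}$. For independent $Z_1\sim\chi^2_{d_1}$ and $Z_2\sim\chi^2_{d_2}$, we use the textbook fact
\begin{equation}\label{eq:beta}
Z_1/(Z_1+Z_2)\sim\mathbb{B}(d_1/2,d_2/2).
\end{equation}

\subsection{Problem statement}
The model is
\begin{equation}
{\bf Y}={\bf X}{\bf B}+{\bf W}\in\mathbb{R}^{n\times L},
\end{equation}
where ${\bf X}\in\mathbb{R}^{n\times p}$ is fixed with unit norm columns and ${\bf W}$ has independent $\mathcal{N}(0,\sigma^2)$ entries. The rows of ${\bf B}$ are split into $p_b$ blocks of size $l_b$. The support $\Sc\subseteq[p]$ is the union of the $k_{block}\geq1$ nonzero blocks, and $B_{min}$ is the least norm of such a block.

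A \emph{support sequence} is a chain $\emptyset=\Sc^0\subset\dotsb\subset\Sc^{k_{max}}\subseteq[p]$ with $|\Sc^k|=kl_b$, where $k_{block}\leq k_{max}<n/l_b$. It may depend on the data. We call it a \emph{block sequence} if every $\Sc^k$ is a union of blocks, which is automatic when $l_b=1$. Put ${\bf R}(\Ac)=({\bf I}_n-{\bf P}(\Ac)){\bf Y}$, ${\bf R}^k={\bf R}(\Sc^k)$ and
\[
RR(j,k)=\frac{\|{\bf R}^k\|}{\|{\bf R}^j\|},\qquad RR(k)=RR(k-1,k).
\]
The denominators are almost surely nonzero. Let $k_{min}$ be the first $k$ with $\Sc\subseteq\Sc^k$, or $\infty$ if there is none. The problem is to bound the ratios after step $k_{min}$ from below, uniformly in $\sigma^2$. Throughout, $0<\alpha<1$ and $k$ ranges over $[k_{max}]$.

\subsection{Prior art}
Residual ratio thresholding was developed for a fixed sequence of models in \cite{mos} and for OMP in \cite{icml}. The extension in \cite{grrt} covers arbitrary support sequences. Its proof conditions on $k_{min}$ and $\Sc^{k-1}$ and then applies (\ref{eq:beta}). That step is not valid, since the conditioning event depends on ${\bf W}$. We know of no other proof and of no earlier counterexample.

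The effect of selection on the law of the noise is the subject of selective inference \cite{ttlt,fttt}. In the forward stepwise simulations of \cite{ttlt}, ignoring earlier selections makes the test conservative. Our examples show that for OMP the error can go the other way.

The tools behind our positive results are known. Baraud, Huet and Laurent \cite{bhl} combine Fisher tests over a fixed family of alternatives by a union bound. Protecting against any selection rule by covering all models at once is the principle of \cite{posi}. Rohart \cite{rohart} compares each model on a data driven path with several larger ones, and he intersects with the selection event instead of conditioning on it. Beta tests spanning several steps also appear in \cite{mbt}. For random designs we adapt the decoupling idea of Tropp and Gilbert \cite{tg}, together with the fact that random covariates yield the same Beta law as random noise; see \cite{dd}.

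\subsection{Contributions of this article}
Theorem \ref{thm:counter} disproves the main theorem of \cite{grrt}, along with its special case \cite[Theorem 2]{icml}. Theorem \ref{thm:ric} disproves the recovery guarantee \cite[Theorem 2]{grrt}. Both use unmodified OMP and the value of $k_{max}$ recommended in \cite{grrt}.

Theorem \ref{thm:main} is the corrected bound. Its proof uses (\ref{eq:beta}) and one union bound, with no conditioning and no case analysis. Theorem \ref{thm:random} identifies random designs for which a threshold of the original form is valid. Theorem \ref{thm:recovery} gives a recovery guarantee for a modified rule on fixed designs.

\subsection{Outline of this article}
Section II recalls the algorithms and the claims of \cite{grrt}. Section III gives the counterexamples, and Section IV the corrected results. The central proofs appear in the text and the others in the appendices.

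\section{Algorithms and associated guarantees}
\subsection{OMP family of algorithms}
At step $k$ these algorithms add the block $\mathcal{I}$ that maximizes $\|{\bf X}_{\mathcal{I}}^T{\bf R}^{k-1}\|$, with ties going to the smallest index. The case $L=l_b=1$ is OMP, the case $l_b=1$ is simultaneous OMP (SOMP), and the case $L=1$ is block OMP (BOMP).

The restricted isometry constant (RIC) $\delta_k$ is the least $\delta$ such that $\big|\|{\bf X}{\bf b}\|^2-\|{\bf b}\|^2\big|\leq\delta\|{\bf b}\|^2$ for every vector ${\bf b}$ with at most $k$ nonzero blocks. Suppose that
\begin{equation}\label{eq:ric}
\delta:=\delta_{k_{block}+1}<1/\sqrt{k_{block}+1}.
\end{equation}
By the results of \cite{liu,somp,bomp}, as collected in \cite{grrt}, all three algorithms then give $\Sc^{k_{block}}=\Sc$ whenever $\|{\bf W}\|<\epsilon_{alg}$, where
\[
\epsilon_{alg}=B_{min}\left[\frac{1}{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\delta\sqrt{k_{block}+1}}\right]^{-1}.
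\]
Also, $\epsilon^\sigma_{n,L}=\sigma\sqrt{nL+2\sqrt{nL\log(nL)}}$ satisfies \cite{cai}
\begin{equation}\label{eq:noise}
\Pb(\|{\bf W}\|\geq\epsilon^\sigma_{n,L})\leq1/(nL).
\end{equation}
These results enter only in Section IV-C.

\subsection{The guarantees claimed for GRRT}
For $0\leq j<k$ and a count $M\geq1$, define
\begin{equation}
G(j,k;M)=\sqrt{F^{-1}_{\frac{(n-kl_b)L}{2},\frac{(k-j)l_bL}{2}}\left(\frac{\alpha}{Mk_{max}}\right)}.
\end{equation}
The GRRT threshold is $\Gamma_{grrt}(k)=G(k-1,k;pos(k))$, where $pos(k)$ bounds the number of choices for $\Sc^k\setminus\Sc^{k-1}$ at step $k$. For the OMP family, \cite[Remark 1]{grrt} sets $pos(k)=p_b-k+1$. GRRT returns $\Sc^{k_{grrt}}$, where
\[
k_{grrt}=\max\{k:RR(k)<\Gamma_{grrt}(k)\}.
\]
The recommended parameters are $k_{max}=\lfloor(n+1)/(2l_b)\rfloor$ and $\alpha=0.01$.

\begin{claim}[Theorem 1 of \cite{grrt}]\label{cl:bound}
For every support sequence and every $\sigma^2>0$,
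\[
\Pb\big(RR(k)>\Gamma_{grrt}(k),\ \forall k>k_{min}\big)\geq1-\alpha.
\]
\end{claim}

\begin{claim}[Theorem 2 of \cite{grrt}]\label{cl:recovery}
Under (\ref{eq:ric}), GRRT applied to OMP, SOMP or BOMP has error probability at most $\alpha+1/(nL)$ if $\epsilon^\sigma_{n,L}\leq\min(\epsilon_{alg},\epsilon_{grrt})$, where
\[
\epsilon_{grrt}=\frac{\Gamma_{grrt}(k_{block})}{1+\Gamma_{grrt}(k_{block})}\sqrt{1-\delta}\,B_{min}.
\]
Its limiting error probability as $\sigma^2\to0$ is at most $\alpha$.
\end{claim}

\section{Counterexamples for OMP}
In this section $L=l_b=1$. Increasing $d_2$ from $1$ to $2$ in (\ref{eq:beta}) lowers the ratio, so $F_{d/2,1/2}(x)\leq F_{d/2,1}(x)=x^{d/2}$. Hence
\begin{equation}\label{eq:lower}
G(k-1,k;M)^2\geq\left(\frac{\alpha}{Mk_{max}}\right)^{2/(n-k)}.
\end{equation}

\subsection{Behaviour of OMP on orthogonal subspaces}
Let $\mathbb{R}^d=V_1\oplus\dotsb\oplus V_m$ be an orthogonal decomposition and let $0<\tau<1$. Call a matrix with unit columns \emph{$\tau$-split} if each column lies in some $V_i$, and each unit vector of $V_i$ is within distance $\tau$ of the line through some column in $V_i$.

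\begin{lemma}\label{lem:split}
Run OMP with a $\tau$-split matrix on a vector ${\bf w}\neq{\bf 0}$ with components ${\bf w}_i\in V_i$. Let $\mu=\min_i\|{\bf w}_i\|^2/\|{\bf w}\|^2$. If $\mu>\tau^2$, the squared residual ratio at step $m$ is at most $\tau^2/\mu$.
\end{lemma}
\begin{proof}
Suppose that no subspace has been visited twice and that $V_i$ is unvisited. Some column in $V_i$ has squared correlation at least $(1-\tau^2)\|{\bf w}_i\|^2$ with the residual. In a visited $V_j$, OMP took the best column for ${\bf w}_j$. The component left there therefore has squared norm at most
\[
\tau^2\|{\bf w}_j\|^2\leq\tau^2(\|{\bf w}\|^2-\|{\bf w}_i\|^2)<(1-\tau^2)\|{\bf w}_i\|^2.
\]
So the next step visits a new subspace, and the first $m$ steps visit each subspace once. The squared residual norm is at most $\tau^2\|{\bf w}\|^2$ after step $m$, and at least $\mu\|{\bf w}\|^2$ just before it.
\end{proof}

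\subsection{Failure of the residual ratio bound}
\begin{thm}\label{thm:counter}
Let $m\geq2$, $q\geq3$, $n=2m+1$, $p=mq+1$ and $k_{max}=m+1$. Let the columns of ${\bf X}$ be ${\bf e}_1$ and
\[
\cos(\pi t/q)\,{\bf e}_{2i}+\sin(\pi t/q)\,{\bf e}_{2i+1},\quad i\in[m],\ t\in[q].
\]
For OMP on ${\bf Y}={\bf e}_1+{\bf W}$ and any $M\geq1$,
\begin{multline}\label{eq:counter}
\liminf_{\sigma^2\to0}\Pb\big(k_{min}=1,\ RR(m+1)<G(m,m+1;M)\big)\\
\geq1-\frac{\pi^2m(m-1)}{4q^2}\left(\frac{(m+1)M}{\alpha}\right)^{2/m}.
\end{multline}
In particular, Claim \ref{cl:bound} is false.
\end{thm}
\begin{proof}
With probability tending to one, OMP first selects ${\bf e}_1$. It then runs on the last $2m$ noise coordinates ${\bf w}$, using a matrix that is $\tau$-split over $m$ planes with $\tau=\pi/(2q)$. Write $G=G(m,m+1;M)<1$. By Lemma \ref{lem:split}, $\mu>\tau^2/G^2$ implies $RR(m+1)<G$.

Each $\|{\bf w}_i\|^2/\|{\bf w}\|^2$ has law $\mathbb{B}(1,m-1)$, whose density is at most $m-1$. Thus $\Pb(\mu\leq\tau^2/G^2)\leq m(m-1)\tau^2/G^2$, and (\ref{eq:lower}) gives (\ref{eq:counter}).

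Finally, take $m=2$ and $M=pos(3)=2q-1$. The right side of (\ref{eq:counter}) then exceeds $1-30/(\alpha q)$, which is larger than $\alpha$ for large $q$.
\end{proof}

{\bf Example 1.} Take $n=5$, $\alpha=0.01$ and $q=6000$. Claim \ref{cl:bound} allows a failure probability of $0.01$, but for small $\sigma^2$ the true value exceeds $1/2$. For $q=300000$ it exceeds $0.99$.

The example shows where Appendix B of \cite{grrt} breaks down. That argument treats ${\bf R}^2$, given $\Sc^2$, as isotropic noise in three dimensions. In fact the second column was chosen to fit the noise in one plane, so ${\bf R}^2$ lies almost entirely in the other plane. The third column then removes nearly all of it.

\subsection{Failure of the support recovery guarantee}
For large $q$, the design above has nearly parallel columns and violates (\ref{eq:ric}). Imposing (\ref{eq:ric}) rescues neither claim.

\begin{thm}\label{thm:ric}
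Let $\alpha,\xi\in(0,1)$. There are a design with $n<p$ and $\delta_2\leq17/25<1/\sqrt2$ and a $1$-sparse ${\bf B}$ for which OMP with $k_{max}=\lfloor(n+1)/2\rfloor$ satisfies
\[
\liminf_{\sigma^2\to0}\Pb(k_{min}=1,\ k_{grrt}>1)\geq1-\xi.
\]
\end{thm}
\begin{proof}The construction is given in Appendix A.\end{proof}

Since $\epsilon_{alg}$ and $\epsilon_{grrt}$ are positive and independent of $\sigma^2$, both parts of Claim \ref{cl:recovery} are false. In the construction, $p$ is polynomial in $n$. The LASSO guarantees of \cite{grrt} also invoke Claim \ref{cl:bound}, so their proofs inherit the gap. Our designs are specially built, and they do not contradict the simulations in \cite{grrt}.

\section{Corrected residual ratio thresholding}
\subsection{Behaviour of residual ratios}
The count $pos(k)$ lists the choices at step $k$ after one particular history. The history itself depends on the noise, so the count must range over all histories.

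Let $N(k)\geq1$ bound the total number of values that the pair $(\Sc^{k-1},\Sc^k)$ can take with $\Sc\subseteq\Sc^{k-1}$. The choice $N(k)=pos(1)\dotsm pos(k)$ is always valid. Also put
\[
\Gamma(j,k)=G\left(j,k;\tbinom{p_b-j}{k-j}\right),
\]
so that $\Gamma(k-1,k)=\Gamma_{grrt}(k)$ for the OMP family.

\begin{thm}\label{thm:main}
Fix any design, any support sequence and any $\sigma^2>0$.\\
1) With probability at least $1-\alpha$,
\begin{equation}\label{eq:main1}
RR(k)>G(k-1,k;N(k)),\quad\forall k>k_{min}.
\end{equation}
2) For a block sequence, with probability at least $1-\alpha$,
\begin{equation}\label{eq:main2}
RR(k_{min},k)>\Gamma(k_{block},k),\quad\forall k>k_{min}.
\end{equation}
\end{thm}
\begin{proof}
Take \emph{deterministic} sets $\Sc\subseteq\Ac\subset\Tc$ with $|\Ac|=jl_b$ and $|\Tc|=kl_b$. Neither residual contains signal. Expanding ${\bf W}$ in an orthonormal basis adapted to the two nested spans gives
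\[
\|{\bf R}(\Tc)\|^2/\|{\bf R}(\Ac)\|^2=Z_1/(Z_1+Z_2).
\]
Here $Z_1$ and $Z_2$ are independent chi squared variables, with $(n-kl_b)L$ and $(k-j)l_bL$ degrees of freedom if ${\bf X}_{\Tc}$ has full rank. Rank deficiency can only add terms to $Z_1$ and remove terms from $Z_2$, which raises the ratio. So (\ref{eq:beta}) gives
\begin{equation}\label{eq:pair}
\Pb\left(\frac{\|{\bf R}(\Tc)\|}{\|{\bf R}(\Ac)\|}\leq G(j,k;M)\right)\leq\frac{\alpha}{Mk_{max}}.
\end{equation}
For each $k$, fix in advance a list of at most $M_k$ such pairs, and take $M=M_k$. By the union bound, with probability at least $1-\alpha$ no listed pair satisfies the event in (\ref{eq:pair}).

For 1), list the pairs counted by $N(k)$. When $k>k_{min}$, the realized pair $(\Sc^{k-1},\Sc^k)$ is on the list.

For 2), list the $\binom{p_b-k_{block}}{k-k_{block}}$ pairs $(\Sc,\Tc)$ in which $\Tc\supset\Sc$ consists of $k>k_{block}$ blocks. When $k>k_{min}$, the pair $(\Sc,\Sc^k)$ is on the list, and $\|{\bf R}^{k_{min}}\|\leq\|{\bf R}(\Sc)\|$.
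\end{proof}

Statement 1) is Claim \ref{cl:bound} with $pos(k)$ replaced by $N(k)$ and nothing else changed.

\begin{remark}
For a fixed sequence, as in model order selection \cite{mos}, $N(k)=pos(k)=1$ and Claim \ref{cl:bound} is recovered exactly. For any block sequence and $k>k_{block}$, one may take
\begin{equation}\label{eq:N}
N(k)=(k-k_{block})\binom{p_b-k_{block}}{k-k_{block}}.
\end{equation}
This equals $p_b-k+1$ at $k=k_{block}+1$, so the original threshold is valid at that step.
\end{remark}

\begin{remark}
The order of (\ref{eq:N}) in $p$ cannot be lowered in general, even for OMP. Fix $m$ and $\alpha$ in Theorem \ref{thm:counter}. If (\ref{eq:main1}) holds at level $\alpha$ with some $M$ in place of $N(m+1)$, the right side of (\ref{eq:counter}) is at most $\alpha$. This forces $M\geq c\,p^m$ with $c=c(m,\alpha)>0$, while (\ref{eq:N}) equals $m\binom{p-1}{m}\leq p^m$.
\end{remark}

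\subsection{Random designs}
A count linear in $p_b$ does suffice when the probability is also taken over a random design.

\begin{thm}\label{thm:random}
Let $L=1$ and let ${\bf X}_{\Sc}$ be fixed with full column rank. Let the other columns be uniform on the unit sphere, independent of each other and of ${\bf W}$. Then OMP and BOMP satisfy, for every $\sigma^2>0$,
\[
\Pb\big(RR(k)>G(k-1,k;p_b),\ \forall k>k_{min}\big)\geq1-\alpha.
\]
With the threshold $\Gamma_{grrt}(k)$ itself, the failure probability is at most $\alpha p_b/(p_b-k_{max}+1)$.
\end{thm}
\begin{proof}The proof is given in Appendix B.\end{proof}

\subsection{Exact support recovery guarantees}
We return to fixed designs. The threshold in (\ref{eq:main2}) involves the unknown $k_{block}$. To avoid needing it, we compare step $k$ with every earlier step:
\begin{equation}\label{eq:rule}
\hat k=\max\{k:RR(j,k)<\Gamma(j,k),\ \forall\,0\leq j<k\},
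\end{equation}
with $\hat k=0$ if the set is empty. Keeping only $j=k-1$ gives back GRRT. The new rule uses the same residual norms and parameters, and it needs $O(k_{max}^2)$ scalar comparisons.

\begin{thm}\label{thm:recovery}
Consider a block sequence with $\Sc^{k_{block}}=\Sc$ whenever $\|{\bf W}\|<\epsilon_0$, for some $\epsilon_0>0$. Suppose that the singular values of ${\bf X}_{\Sc}$ are at least $s>0$, and put
\[
\epsilon_*=sB_{min}\min_{t\in[k_{block}]}\sqrt{t}\;\Gamma(k_{block}-t,k_{block}).
\]
1) For every $\sigma^2>0$,
\[
\Pb(\Sc^{\hat k}\neq\Sc)\leq\alpha+\Pb\big(\|{\bf W}\|\geq\min(\epsilon_0,\epsilon_*)\big).
\]
In particular, $\limsup_{\sigma^2\to0}\Pb(\Sc^{\hat k}\neq\Sc)\leq\alpha$.\\
2) We have $\epsilon_*\geq sB_{min}/2$ if, for $t=1$ and $t=k_{block}$,
\begin{multline}\label{eq:dim}
(n-k_{block}l_b)L\log_2(2t+\tfrac12)\\
\geq t(l_bL+2\log_2p_b)+2\log_2(k_{max}/\alpha).
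\end{multline}
\end{thm}
\begin{proof}The proof is given in Appendix C.\end{proof}

Under (\ref{eq:ric}), the theorem applies to OMP, SOMP and BOMP with $\epsilon_0=\epsilon_{alg}$ and $s=\sqrt{1-\delta}$. The limiting part of Claim \ref{cl:recovery} thus holds for (\ref{eq:rule}) with no further hypothesis.

The second term in the bracket defining $\epsilon_{alg}$ is at least $1/(1-\delta)\geq1/s$, so $\epsilon_{alg}\leq sB_{min}/2$. If (\ref{eq:dim}) holds, (\ref{eq:noise}) therefore bounds the error by $\alpha+1/(nL)$ as soon as $\epsilon^\sigma_{n,L}\leq\epsilon_{alg}$. This is the noise condition of Section II-A for an algorithm that knows $k_{block}$.

\begin{remark}
Condition (\ref{eq:dim}) holds in all four experimental settings of \cite{grrt}, where $n=64$, $p=128$ and $\alpha\geq0.01$. For $L=l_b=1$ and $k_{block}=6$, the two inequalities follow from $76>39$ and $211>114$. For $L=1$, $l_b=4$ and $k_{block}=3$, they follow from $68>34$ and $140>62$. Passing to $L=10$ multiplies the left sides by $10$ and the right sides by less.
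\end{remark}

\section{Conclusions}
The residual ratio bound of \cite{grrt} and the OMP recovery guarantee derived from it do not hold as stated. The bound becomes true, with a short proof, once the possible steps are counted over all histories. For general fixed designs a larger count is unavoidable. Comparing each support with all its predecessors gives a rule for which $\alpha$ does bound the error in the low noise limit.

\section*{Appendix A: Proof of Theorem \ref{thm:ric}}
\begin{proof}
We embed a split matrix in an incoherent design, so that OMP reaches it after a known number of steps. The integer $m$ will be large.

{\bf Step 1: The split matrix.} Write $\mathbb{R}^{3m}$ as an orthogonal sum of $m$ subspaces of dimension three. In each, take an $m^{-2}$-net of the unit sphere with at most $(3m^2)^3$ points, which exists by the usual volume bound. The resulting vectors ${\bf u}_1,\dotsc,{\bf u}_K$ form a $\tau$-split matrix ${\bf U}$ with $\tau=m^{-2}$. They span $\mathbb{R}^{3m}$, and $3m\leq K\leq27m^7$.

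For standard Gaussian ${\bf w}\in\mathbb{R}^{3m}$, bounding each coordinate gives $\Pb(\|{\bf w}_i\|^2<1/m)\leq m^{-3/2}$. Markov's inequality gives $\Pb(\|{\bf w}\|^2>m^2)\leq3/m$. Hence the event $\mathcal{E}_1=\{\mu\geq m^{-3}\}$ has probability at least $1-m^{-1/2}-3/m$. On $\mathcal{E}_1$, Lemma \ref{lem:split} bounds the squared ratio at step $m$ of OMP on $({\bf U},{\bf w})$ by $1/m$.

{\bf Step 2: The design.} Choose unit vectors ${\bf v}_1,\dotsc,{\bf v}_K\in\mathbb{R}^m$ with $|{\bf v}_i^T{\bf v}_j|\leq1/2$ for $i\neq j$. They exist for large $m$: by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $K^2e^{-m/8}<1$. Identify their span with $\mathbb{R}^r$, where $r\leq m$.

For $0<\eta\leq1/2$, put $a=\sqrt{9/25-\eta^2}\in[8/25,3/5]$. In $\mathbb{R}\times\mathbb{R}^r\times\mathbb{R}^{3m}$, take the columns
\begin{align*}
{\bf x}_0&=(1,{\bf 0},{\bf 0}),\\
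{\bf c}_j&=(-\tfrac5{13},\tfrac{12}{13}{\bf v}_j,{\bf 0}),\qquad
{\bf d}_j=(a,\tfrac45{\bf v}_j,\eta{\bf u}_j)
\end{align*}
for $j\in[K]$. They have unit norm and span the space, and $n=1+r+3m<2K+1=p$. Inner products of the other columns with ${\bf x}_0$ are at most $3/5$ in magnitude. For $i\neq j$,
\[
|{\bf c}_i^T{\bf c}_j|\leq\tfrac{97}{169},\qquad
|{\bf c}_i^T{\bf d}_j|\leq\tfrac35,\qquad
|{\bf d}_i^T{\bf d}_j|\leq\tfrac{17}{25}.
\]
Finally, $0<{\bf c}_j^T{\bf d}_j=(48-25a)/65\leq8/13$. Since $\delta_2$ is the largest absolute inner product of distinct columns, $\delta_2\leq17/25$ for every such $\eta$.

{\bf Step 3: The OMP path.} Let ${\bf Y}={\bf x}_0+\sigma(g,{\bf z},{\bf w})$ with $(g,{\bf z},{\bf w})$ standard Gaussian. Call $J\subseteq[K]$ \emph{incomplete} if $\{{\bf v}_j:j\in J\}$ does not span $\mathbb{R}^r$. For such $J$, let ${\bf z}_J$ be the component of ${\bf z}$ orthogonal to these vectors, and let $h_J=\max_{j\in[K]}|{\bf v}_j^T{\bf z}_J|$. The finitely many $h_J$ are almost surely positive and do not depend on $\eta$ or $\sigma$. Fix $\eta$ so small that
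\[
\mathcal{E}_2=\big\{\eta\|{\bf w}\|<(\tfrac{12}{13}-\tfrac45)\min\nolimits_Jh_J\big\}
\]
has probability at least $1-1/m$.

As $\sigma^2\to0$, OMP first selects ${\bf x}_0$ with probability tending to one. Assume this, together with $\mathcal{E}_1\cap\mathcal{E}_2$, and divide all later residuals by $\sigma$.

Suppose the selected columns are ${\bf x}_0$ and $\{{\bf c}_j:j\in J\}$ with $J$ incomplete. The residual is then $(0,{\bf z}_J,{\bf w})$. The best ${\bf c}_j$ has absolute correlation $\frac{12}{13}h_J$ with it. Every ${\bf d}_j$ has at most $\frac45h_J+\eta\|{\bf w}\|$, which is smaller. So OMP selects some ${\bf c}_j$, and ${\bf v}_j$ enlarges the span because ${\bf v}_j^T{\bf z}_J\neq0$.

After $r$ such steps, the selected columns span $\mathbb{R}\times\mathbb{R}^r\times\{{\bf 0}\}$. From then on each ${\bf c}_j$ has zero correlation and each ${\bf d}_j$ acts as $\eta{\bf u}_j$, so the path is that of OMP on $({\bf U},{\bf w})$. By Step 1, $RR(k^*)^2\leq1/m$ at $k^*=1+r+m$.

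{\bf Step 4: The threshold.} We have $k^*\leq k_{max}$ because $r\leq m$. Since $n-k^*=2m$, (\ref{eq:lower}) gives $\Gamma_{grrt}(k^*)^2\geq(\alpha/(pn))^{1/m}$. This tends to one as $m\to\infty$, since $pn$ is bounded by a polynomial in $m$. For large $m$ it exceeds $1/m$, and then $k_{grrt}\geq k^*>1$. The lower limit in the theorem is therefore at least $1-m^{-1/2}-4/m$, which exceeds $1-\xi$ for large $m$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:random}}
\begin{proof}
Fix $k$ and a block $\mathcal{I}$ outside $\Sc$. Run the algorithm for $k-1$ steps with $\mathcal{I}$ deleted, and call the selected set $\Ac$. Put $\rho_{k,\mathcal{I}}=\|{\bf R}(\Ac\cup\mathcal{I})\|/\|{\bf R}(\Ac)\|$.

Condition on ${\bf W}$ and on all columns outside $\mathcal{I}$. This fixes $\Ac$ and leaves the law of ${\bf X}_{\mathcal{I}}$ unchanged. Almost surely, the orthogonal complement of the span of ${\bf X}_{\Ac}$ has dimension $n-(k-1)l_b$, and ${\bf R}(\Ac)$ is a fixed nonzero vector in it. The projection of ${\bf X}_{\mathcal{I}}$ spans a uniformly random $l_b$-dimensional subspace of this complement. By rotational invariance, we may instead fix the subspace and make the vector Gaussian. Hence (\ref{eq:beta}) gives $\rho_{k,\mathcal{I}}^2\sim\mathbb{B}((n-kl_b)/2,l_b/2)$, and so
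\[
\Pb\big(\rho_{k,\mathcal{I}}\leq G(k-1,k;M)\big)=\alpha/(Mk_{max}).
\]

If $k>k_{min}$, the full run selects at step $k$ some block $\mathcal{I}$ outside $\Sc$. Deleting that block does not alter the first $k-1$ steps, so $RR(k)=\rho_{k,\mathcal{I}}$. A union bound over the at most $p_bk_{max}$ pairs $(k,\mathcal{I})$ proves both assertions, with $M=p_b$ and $M=p_b-k+1$ respectively.
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:recovery}}
\begin{proof}
Write $k_0=k_{block}$ and suppose that $\|{\bf W}\|<\min(\epsilon_0,\epsilon_*)$. Then $\Sc^{k_0}=\Sc$ and $k_{min}=k_0$. Fix $j=k_0-t$ with $t\in[k_0]$, and put
\[
{\bf Q}={\bf P}(\Sc)-{\bf P}(\Sc^j),\qquad{\bf Z}={\bf Q}{\bf X}{\bf B}.
\]
We can write ${\bf Z}={\bf X}_{\Sc}{\bf C}$, where ${\bf C}$ agrees with ${\bf B}$ on the $t$ blocks of $\Sc\setminus\Sc^j$. Hence $\|{\bf Z}\|\geq s\sqrt t\,B_{min}$.

Let $x=\|{\bf R}^{k_0}\|$, $y=\|{\bf Q}{\bf W}\|$ and $z=\|{\bf Z}+{\bf Q}{\bf W}\|$. Orthogonality gives $x^2+y^2\leq\|{\bf W}\|^2$ and $x^2+z^2=\|{\bf R}^j\|^2$. By the triangle and Cauchy--Schwarz inequalities,
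\[
x\|{\bf Z}\|\leq yx+xz\leq\|{\bf W}\|\,\|{\bf R}^j\|.
\]
Thus $RR(j,k_0)\leq\|{\bf W}\|/(s\sqrt t\,B_{min})<\Gamma(j,k_0)$ for every $j<k_0$, so $\hat k\geq k_0$. On the event (\ref{eq:main2}), every $k>k_0$ fails the test in (\ref{eq:rule}) at $j=k_0$, so $\hat k=k_0$. This proves statement 1).

For statement 2), the left side of (\ref{eq:dim}) is concave in $t$ and the right side is affine. So (\ref{eq:dim}) holds for all $t\in[k_0]$. Put $d_1=(n-k_0l_b)L$ and $d_2=tl_bL$. With $Z_1,Z_2$ as in (\ref{eq:beta}), Markov's inequality gives
\begin{align*}
F_{d_1/2,d_2/2}\big(\tfrac1{4t}\big)
&=\Pb\big(Z_2\geq(4t-1)Z_1\big)\\
&\leq\mathbb{E}\,e^{(Z_2-(4t-1)Z_1)/4}\\
&=2^{d_2/2}(2t+\tfrac12)^{-d_1/2}\leq\frac{\alpha}{p_b^{\,t}k_{max}},
\end{align*}
where the last step is (\ref{eq:dim}). Since $\binom{p_b-k_0+t}{t}\leq p_b^{\,t}$, it follows that $\Gamma(k_0-t,k_0)^2\geq1/(4t)$. Hence $\epsilon_*\geq sB_{min}/2$.
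\end{proof}

\begin{thebibliography}{99}
\bibitem{grrt} S.~Kallummil and S.~Kalyani, ``Generalized residual ratio thresholding,'' arXiv:1912.08637, 2019.
\bibitem{mos} S.~Kallummil and S.~Kalyani, ``Residual ratio thresholding for linear model order selection,'' \emph{IEEE Trans. Signal Process.}, 2019; arXiv:1805.02229.
\bibitem{icml} S.~Kallummil and S.~Kalyani, ``Signal and noise statistics oblivious orthogonal matching pursuit,'' in \emph{Proc. ICML}, 2018; arXiv:1806.00650.
\bibitem{ttlt} R.~J. Tibshirani, J.~Taylor, R.~Lockhart, and R.~Tibshirani, ``Exact post-selection inference for sequential regression procedures,'' arXiv:1401.3889, 2014.
\bibitem{fttt} W.~Fithian, J.~Taylor, R.~Tibshirani, and R.~J. Tibshirani, ``Selective sequential model selection,'' arXiv:1512.02565, 2015.
\bibitem{bhl} Y.~Baraud, S.~Huet, and B.~Laurent, ``Adaptive tests of linear hypotheses by model selection,'' \emph{Ann. Statist.}, vol.~31, no.~1, pp.~225--251, 2003.
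\bibitem{posi} R.~Berk, L.~Brown, A.~Buja, K.~Zhang, and L.~Zhao, ``Valid post-selection inference,'' \emph{Ann. Statist.}, vol.~41, no.~2, pp.~802--837, 2013.
\bibitem{rohart} F.~Rohart, ``Multiple hypotheses testing for variable selection,'' arXiv:1106.3415, 2011.
\bibitem{mbt} P.~B. Gohain and M.~Jansson, ``Relative cost based model selection for sparse high-dimensional linear regression models,'' in \emph{Proc. ICASSP}, 2020.
\bibitem{tg} J.~A. Tropp and A.~C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~12, pp.~4655--4666, 2007.
\bibitem{dd} L.~D\"umbgen and L.~Davies, ``Connecting model-based and model-free approaches to linear least squares regression,'' arXiv:1807.09633.
\bibitem{liu} C.~Liu, Y.~Fang, and J.~Liu, ``Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~17, 2017.
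\bibitem{somp} H.~Li, L.~Wang, X.~Zhan, and D.~K. Jain, ``On the fundamental limit of orthogonal matching pursuit for multiple measurement vector,'' \emph{IEEE Access}, vol.~7, 2019.
\bibitem{bomp} H.~Li and J.~Wen, ``A new analysis for support recovery with block orthogonal matching pursuit,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~2, 2019.
\bibitem{cai} T.~T. Cai and L.~Wang, ``Orthogonal matching pursuit for sparse signal recovery with noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~7, pp.~4680--4688, 2011.
\end{thebibliography}

\end{document}
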